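\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{Q_{\mathrm{DRO}}}
\newcommand{\hQ}{\hat Q_{\mathrm{DRO}}}
\newcommand{\R}{R_{\mathrm{DRO}}}
\newcommand{\hpi}{\hat\pi_{\mathrm{DRO}}}
\newcommand{\kap}{\kappa^{(n)}(\Pi)}
\newcommand{\lb}{\underline{b}}

\title{A Short Proof of the Regret Bound for\\ Distributionally Robust Batch Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy learned from logged data often has to work in an environment other than the one that produced the logs. Si, Zhang, Zhou and Blanchet showed that the policy with the best worst-case value over a KL ball can be learned with regret $O_p(n^{-1/2})$, whatever the radius of the ball. Their proof treats continuous and discrete rewards separately. In this paper, we give one short proof for both. We first observe that the two cases share a property: the reward distribution function lies above a line through the left end of its support. We then show, by comparing two Laplace transforms, that this property makes the robust value stable in the supremum norm. What remains is a single empirical process, which we bound by sorting the rewards. The proof recovers the full theorem with smaller constants. In the discrete case it also removes the sample size condition and the term involving the number of reward values. We close with an extension to $f$-divergences.
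\end{abstract}

\section{Introduction}

Recommendations, prices and treatments are commonly personalized using records of past decisions. When the resulting policy is taken to a new market, both the population and its responses may change. Si, Zhang, Zhou and Blanchet \cite{si} model this by letting an adversary choose the new environment within KL divergence $\delta$ of the old one. Their main result \cite[Theorem 2]{si} is a finite-sample regret bound, free of $\delta$, for the policy that maximizes an estimate of the worst-case value. Our purpose is to give a simpler proof of that theorem.

\subsection{Main Challenges}\label{sec:challenges}

The robust value is very sensitive to the lower tail of the reward. Suppose the reward is $0$ with a small probability $p$ and is $M$ otherwise. The adversary can then put mass $\delta/\log(1/p)$ at zero. So a change of size $p$ in the distribution function can move the robust value by $M\delta/\log(1/p)$, and no Lipschitz bound holds without an assumption. In \cite{si} there are two assumptions, each with its own argument.
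\begin{enumerate}
\item \textbf{Continuous rewards.} The robust value is compared with the quantile function. A lower bound on the density then turns quantile errors into errors in the distribution function. These are bounded by covering policies and thresholds jointly.
\item \textbf{Discrete rewards.} The robust value is shown to be Lipschitz in total variation near the true distribution, which forces a minimum sample size. The total variation error is bounded by covering policies and sets of reward values jointly.
\end{enumerate}
A third function class is used to control the normalization of the importance weights.

\subsection{Our Message and Insights}

The two cases need not be separated. Place the smallest possible reward at $0$. Under either assumption, the distribution function $F$ of the reward of any policy satisfies
\begin{equation}\label{eq:tail}
F(t)\ge \beta t\qquad(0\le t\le M),
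\end{equation}
where $1/\beta$ is exactly the scale factor in the corresponding bound of \cite{si}. Now let $G$ be an estimate of $F$ with uniform error at most $\beta r$. Then $G(t+r)\ge\beta t$, so the estimate satisfies the same condition after a shift by $r$. This bounds both Laplace transforms from below, and it follows in a few lines that the two robust values differ by at most $2r$ (Lemma~\ref{lem:stable}). We never need to invert a distribution function, locate an optimal dual variable, or assume that $r$ is small.

Second, thresholds need not be covered. A policy changes the weights of the observed rewards but not their order. One sorting therefore turns thresholds into partial sums for all policies at once, and L\'evy's inequality removes them at the cost of a factor $2$ (Lemma~\ref{lem:uniform}). The normalization is the last of these partial sums, so it is controlled too.

\subsection{Related Work}

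The closest work is \cite{si}. We keep the outline of its continuous case, which passes from regret to the uniform error of an importance-weighted distribution function, and its way of splitting off the normalization. The differences are as follows.
\begin{enumerate}
\item Lemma~\ref{lem:stable} replaces three deterministic lemmas: Lemmas 5 and 6 of \cite{si} and the quantile inversion lemma in its appendix.
\item One empirical process replaces three, and only the policy class is covered.
\item The argument is carried out once, under a weaker assumption.
\end{enumerate}
We use no lemma of \cite{si}. The only outside tools in the proof of the main theorem are the textbook inequalities listed in Appendix~\ref{app:aux}.

Kallus, Mao, Wang and Zhou \cite{kallus} also treat both reward types together and bound the Laplace transform from below. They study a doubly robust estimator. Their regret bound depends on $1/\delta$ and on an assumed positive lower bound for the optimal dual variable, so it does not give the theorem of \cite{si}. Other later work changes the uncertainty set, for example to concept drift \cite{wang} or to covariate shift \cite{mandal}.

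There is also a literature on risk functionals that are Lipschitz in the distribution function, for off-policy evaluation \cite{huang}, supervised learning \cite{leqi} and policy learning \cite{wan}. The robust value, which up to sign is the entropic value-at-risk \cite{evar}, is not globally Lipschitz, as Section~\ref{sec:challenges} shows. Sorting a symmetrized sample is a classical device for empirical distribution functions, and it underlies the permutation complexity of \cite{leqi}. We claim no novelty for it. To our knowledge, the new ingredients are the reduction of both cases to \eqref{eq:tail} and Lemma~\ref{lem:stable}.

\section{The Distributionally Robust Formulation}

\subsection{Batch Contextual Bandits}

We use the model of \cite{si}. A context $X\in\mathcal X$ and potential rewards $(Y(a))_{a\in\mathcal A}$, with $\mathcal A$ finite, have joint law $\P_0$. An action $A$ is drawn from a known logging policy $\pi_0(\cdot\mid X)$. The data $(X_i,A_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,A,Y(A))$.

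\begin{assumption}\label{as:basic}
The action $A$ is independent of $(Y(a))_{a\in\mathcal A}$ given $X$. Moreover, $\pi_0(a\mid x)\ge\eta>0$ and $0\le Y(a)\le M$ for all $a$ and $x$.
\end{assumption}

\begin{assumption}\label{as:pos}
For some $\lb>0$, one of the following holds.
\begin{enumerate}
\item Given $X$, each $Y(a)$ has a density that is at least $\lb$ on $[0,M]$.
\item Each $Y(a)$ takes values in a finite set $\mathbb D$, and $\P_0(Y(a)=y\mid X)\ge\lb$ for all $y\in\mathbb D$.
\end{enumerate}
\end{assumption}

Let $\Pi$ be a class of policies $\pi:\mathcal X\to\mathcal A$, and put $F_\pi(t)=\P_0(Y(\pi(X))\le t)$. We will need only the following consequence of Assumption~\ref{as:pos}.

\begin{assumption}[Lower tail]\label{as:tail}
There are $m\ge0$ and $\beta>0$ such that all rewards are at least $m$, and $F_\pi(m+t)\ge\beta t$ for all $\pi\in\Pi$ and $t\in[0,M]$.
\end{assumption}

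Assumption~\ref{as:pos}.1 gives this with $m=0$ and $\beta=\lb$, by integrating the density. Assumption~\ref{as:pos}.2 gives it with $m=\min\mathbb D$ and $\beta=\lb/M$, because $F_\pi(m+t)\ge\lb\ge\lb t/M$.

\subsection{Robust Value and Regret}

\begin{definition}
Let $D$ denote KL divergence. For $\delta>0$, the robust value and the robust regret of $\pi$ are
\[
\Q(\pi)=\inf_{\P:\,D(\P\|\P_0)\le\delta}\E_\P[Y(\pi(X))],
\qquad
\R(\pi)=\sup_{\pi'\in\Pi}\Q(\pi')-\Q(\pi).
\]
\end{definition}

\section{Distributionally Robust Policy Evaluation}\label{sec:eval}

For $\alpha>0$ and a bounded function $g$, let
\[
L_\alpha(g)=\frac1\alpha\int_0^\infty g(t)\,e^{-t/\alpha}\,dt .
\]
If $F$ is the distribution function of a random variable $U\ge0$, then $L_\alpha(F)=\E e^{-U/\alpha}$ by Fubini's theorem. Define
\[
\rho(F)=\sup_{\alpha>0}\{-\alpha\log L_\alpha(F)-\alpha\delta\}.
\]
Including $\alpha=0$ by continuity, as is done in \cite{si}, does not change the supremum.

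\begin{lemma}[Duality]\label{lem:dual}
Under Assumption~\ref{as:basic}, $\Q(\pi)=\rho(F_\pi)$.
\end{lemma}

This formula is well known \cite{hu}. For completeness, Appendix~\ref{app:dual} gives the classical proof by exponential tilting.

\begin{definition}
Put
\[
w_i(\pi)=\frac{\one\{\pi(X_i)=A_i\}}{\pi_0(A_i\mid X_i)},\qquad
H_\pi(t)=\frac1n\sum_{i=1}^n w_i(\pi)\one\{Y_i\le t\},\qquad
S_\pi=H_\pi(M).
\]
If $S_\pi>0$, let $\hat F_\pi=H_\pi/S_\pi$ and $\hQ(\pi)=\rho(\hat F_\pi)$. If $S_\pi=0$, give $\hQ(\pi)$ any value.
\end{definition}

Since $L_\alpha(\hat F_\pi)=(nS_\pi)^{-1}\sum_i w_i(\pi)e^{-Y_i/\alpha}$, this is the estimator of \cite{si}.

\section{Distributionally Robust Policy Learning}\label{sec:learn}

The learned policy $\hpi$ is a maximizer of $\hQ$ over $\Pi$. As in \cite{si}, we take for granted that it exists and that suprema over $\Pi$ are measurable.

\subsection{Statistical Performance Guarantee}

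The size of $\Pi$ is measured by the Hamming entropy integral \cite{zhou,si}.

\begin{definition}
The Hamming distance between two policies on $x_1,\dots,x_n$ is the fraction of these points at which they disagree. Let $N_H^{(n)}(s,\Pi)$ be the size of a smallest $s$-net of $\Pi$ in this distance, maximized over $x_1,\dots,x_n\in\mathcal X$. Set
\[
\kap=\int_0^1\sqrt{\log N_H^{(n)}(s^2,\Pi)}\,ds .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:tail} hold, and let $n\ge1$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$, simultaneously for all $\delta>0$,
\begin{equation}\label{eq:main}
\R(\hpi)\le\frac{4}{\beta\eta\sqrt n}\left(24\sqrt2\,\kap+21+\frac34\sqrt{2\log(1/\varepsilon)}\right).
\end{equation}
\end{theorem}

Take $\beta=\lb$ or $\beta=\lb/M$, and note that $21<48\sqrt{\log2}$. Comparing term by term gives the theorem of Si et al.

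\begin{corollary}[{\cite[Theorem 2]{si}}]
Let Assumption~\ref{as:basic} hold. Under Assumption~\ref{as:pos}.1, with probability at least $1-\varepsilon$,
\[
\R(\hpi)\le\frac{4}{\lb\eta\sqrt n}\left(24(\sqrt2+1)\kap+\sqrt{2\log(2/\varepsilon)}+C\right),
\]
where $C=21$. Under Assumption~\ref{as:pos}.2, with probability at least $1-\varepsilon$,
\[
\R(\hpi)\le\frac{4M}{\lb\eta\sqrt n}\left(24(\sqrt2+1)\kap+48\sqrt{|\mathbb D|\log2}+\sqrt{2\log(2/\varepsilon)}\right).
\]
\end{corollary}

In \cite{si} the constant $C$ is unspecified, and the second bound requires $n$ to exceed a threshold. Here both bounds hold for every $n$.

Theorem~\ref{thm:main} rests on one deterministic lemma and one probabilistic lemma.

\begin{lemma}[Stability]\label{lem:stable}
Let $F$ and $G$ be distribution functions of laws on $[0,M]$, and let $\beta>0$. If $F$ satisfies \eqref{eq:tail} and $\|F-G\|_\infty\le\beta r$, then for every $\delta>0$,
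\[
-r\le\rho(G)-\rho(F)\le2r .
\]
\end{lemma}

\begin{lemma}[Uniform convergence]\label{lem:uniform}
Let $Z=\sup_{\pi\in\Pi}\|H_\pi-F_\pi\|_\infty$. Under Assumption~\ref{as:basic}, with probability at least $1-\varepsilon$,
\[
Z\le\frac1{\eta\sqrt n}\left(16\sqrt2\,\kap+14+\sqrt{\tfrac12\log(1/\varepsilon)}\right).
\]
\end{lemma}

The first lemma shows that the regret is at most $6Z/\beta$, and the second then gives \eqref{eq:main}. The proofs are in Appendix~\ref{app:main}.

\begin{remark}
Up to a factor $2$, condition \eqref{eq:tail} is necessary for Lemma~\ref{lem:stable}. Let $U\sim F$ have essential infimum $0$, and suppose that $\rho(G)-\rho(F)\le(2/\beta)\|F-G\|_\infty$ for all $G$ and $\delta$. For $t\in[0,M]$, take $G$ to be the distribution function of $\max(U,t)$. Then $\|F-G\|_\infty\le F(t)$ and $\rho(G)\ge t$. Also $\rho(F)\to0$ as $\delta\to\infty$, since for each $s>0$ the adversary can eventually condition on $\{U\le s\}$. Hence $F(t)\ge\beta t/2$.
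\end{remark}

\section{Extension to $f$-divergence Uncertainty Sets}\label{sec:f}

Let $f:[0,\infty)\to[0,\infty)$ be continuous and convex, with $f(1)=0$ and $f(z)/z\to\infty$. Its conjugate $f^*(s)=\sup_{z\ge0}\{sz-f(z)\}$ is finite, convex and nondecreasing. Let $D_f(\P\|\P_0)=\E_{\P_0}f(d\P/d\P_0)$ for $\P\ll\P_0$. If $U$ is bounded and has distribution function $F$ under $\P_0$, the standard duality formula (\cite[Section 3.2]{shapiro}; see also \cite{duchi}) reads
\[
\inf_{D_f(\P\|\P_0)\le\delta}\E_\P U=\rho_f(F):=\sup_{\lambda>0,\ \mu\in\mathbf R}\left\{\mu-\lambda\delta-\lambda\,\E_{\P_0}f^*\Big(\frac{\mu-U}{\lambda}\Big)\right\}.
\]
Define the robust value, its estimator, the learned policy and the regret as before, with $\rho_f$ in place of $\rho$.

\begin{theorem}\label{thm:f}
Lemma~\ref{lem:stable} and Theorem~\ref{thm:main} hold for $\rho_f$ with the same constants.
\end{theorem}

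The proof is in Appendix~\ref{app:f}. For the Cressie--Read divergence of order $k>1$ and continuous rewards, this removes the factor $(1+k(k-1)\delta)^{1/k}$ from \cite[Theorem 4]{si}. The discrete part of that theorem is stated with a different dependence on $\lb$, which we do not claim to recover.

\section{Conclusion}

The radius-free regret bound of \cite{si} follows from a lower bound on the reward distribution function and a standard uniform convergence argument. Because Assumption~\ref{as:tail} concerns only the marginal reward of each policy, it also allows mixed distributions, such as a revenue with an atom at zero and an arbitrary bounded positive part. We have not revisited the central limit theorem or the minimax lower bound of \cite{si}, which are separate results.

\appendix
\section{Proofs of Main Results}

\subsection{Auxiliary Results}\label{app:aux}

We use four standard inequalities. Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of the data.

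\medskip\noindent\textbf{Bounded differences} \cite[Theorem 6.2]{blm}. Suppose a function $Z$ of $n$ independent variables changes by at most $c$ when one variable is changed. Then $Z\le\E Z+c\sqrt{(n/2)\log(1/\varepsilon)}$ with probability at least $1-\varepsilon$.

\medskip\noindent\textbf{Symmetrization} \cite[Lemma 2.3.1]{vw}. For i.i.d.\ $O_1,\dots,O_n$ and a uniformly bounded class of functions $g$,
\[
\E\sup_g\Big|\sum_i\big(g(O_i)-\E g(O_i)\big)\Big|\le2\,\E\sup_g\Big|\sum_i\sigma_ig(O_i)\Big| .
\]

\noindent\textbf{L\'evy's inequality} \cite[Proposition 2.3]{lt}, integrated. For fixed vectors $\xi_1,\dots,\xi_n$ in a normed space,
\[
\E\max_{k\le n}\Big\|\sum_{i\le k}\sigma_i\xi_i\Big\|\le2\,\E\Big\|\sum_{i\le n}\sigma_i\xi_i\Big\| .
\]

\noindent\textbf{Dudley's bound} \cite{dudley}. Let $V\subset[0,n^{-1/2}]^n$ be finite, and let $N(s)$ be the size of a smallest Euclidean $s$-net of $V$ contained in $V$. Then
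\[
\E\max_{v\in V}|\langle\sigma,v\rangle|\le1+4\sqrt2\int_0^{1/2}\sqrt{\log(2N(s))}\,ds .
\]
Since constants vary between sources, we recall the usual derivation. Let $V_j$ be a smallest $2^{-j}$-net, so that $V_0=\{v_0\}$ and $V_j=V$ for large $j$. Link each point of $V_j$ to a point of $V_{j-1}$ within distance $2^{1-j}$. Every $v\in V$ is then $v_0$ plus one link from each level. For $K$ vectors $z$ of length at most $\ell$, we have $\E\max_z|\langle\sigma,z\rangle|\le\ell\sqrt{2\log(2K)}$ \cite[Section 2.5]{blm}. Also $\E|\langle\sigma,v_0\rangle|\le1$. The total is at most $1+\sum_{j\ge1}2^{1-j}\sqrt{2\log(2N(2^{-j}))}$, and the $j$th term is at most $4\sqrt2$ times the integral over $[2^{-j-1},2^{-j}]$.

\subsection{Proof of the duality formula in Section~\ref{sec:eval}}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Write $U=Y(\pi(X))$ and $\phi(\alpha)=-\alpha\log L_\alpha(F_\pi)-\alpha\delta$, and define $\P_\alpha$ by $d\P_\alpha/d\P_0=e^{-U/\alpha}/L_\alpha(F_\pi)$. If $D(\P\|\P_0)<\infty$, expanding $D(\P\|\P_\alpha)$ gives
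\[
\E_\P U=\phi(\alpha)+\alpha\big(\delta-D(\P\|\P_0)\big)+\alpha D(\P\|\P_\alpha).
\]
For feasible $\P$ the last two terms are nonnegative, so $\Q(\pi)\ge\rho(F_\pi)$. For the converse, take $\P=\P_\alpha$. The function $\alpha\mapsto D(\P_\alpha\|\P_0)$ is continuous and tends to $0$ as $\alpha\to\infty$. If it equals $\delta$ at some $\alpha$, then $\Q(\pi)\le\phi(\alpha)\le\rho(F_\pi)$. Otherwise every $\P_\alpha$ is feasible, so $\Q(\pi)\le\rho(F_\pi)+\alpha\delta$ for all $\alpha>0$, and we let $\alpha\downarrow0$.
\end{proof}

\subsection{Proof of the statistical performance guarantee in Section~\ref{sec:learn}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $h(t)=\beta\min(t,M)$. For all $t\ge0$,
\begin{equation}\label{eq:h}
h(t)\le F(t)\qquad\text{and}\qquad h(t)\le G(t+r).
\end{equation}
The first inequality follows from \eqref{eq:tail}. The second holds because $G(t+r)\ge\beta(t+r)-\beta r$ if $t+r\le M$, and $G(t+r)=1$ otherwise.

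Fix $\alpha>0$, and write $L=L_\alpha$ and $u=r/\alpha$. Applying $L$ to \eqref{eq:h} gives $L(h)\le L(F)$ and $L(h)\le e^uL(G)$. Integration by parts gives $L(h)=\beta\alpha(1-e^{-M/\alpha})$. Since $F=G$ on $[M,\infty)$,
\[
|L(F)-L(G)|\le\beta r\,(1-e^{-M/\alpha})=u\,L(h).
\]
Therefore
\[
L(G)\le(1+u)L(F)\le e^{u}L(F),\qquad L(F)\le(1+ue^u)L(G)\le e^{2u}L(G).
\]
Apply $-\alpha\log(\cdot)$, subtract $\alpha\delta$, and take the supremum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
By Assumption~\ref{as:basic}, the weight $w_i(\pi)$ lies in $[0,1/\eta]$ and has mean $1$ given the context and the potential rewards. When it is nonzero, $Y_i$ is the reward of the action $\pi(X_i)$. Hence $\E H_\pi(t)=F_\pi(t)$.

Let $V\subset[0,n^{-1/2}]^n$ be the set of vectors $v(\pi)=(\eta\,w_i(\pi)/\sqrt n)_{i\le n}$, $\pi\in\Pi$. It has at most $2^n$ elements. By symmetrization,
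\[
\E Z\le\frac2{\eta\sqrt n}\,\E\sup_t\max_{v\in V}\Big|\sum_{i:\,Y_i\le t}\sigma_iv_i\Big| .
\]
Condition on the data and relabel so that $Y_1\le\dots\le Y_n$. Each set $\{i:Y_i\le t\}$ is now an initial segment. L\'evy's inequality, for the vectors $\xi_i=(v_i)_{v\in V}$ in the maximum norm, gives
\[
\E Z\le\frac4{\eta\sqrt n}\,\E\max_{v\in V}|\langle\sigma,v\rangle| .
\]
The squared distance $\|v(\pi)-v(\pi')\|_2^2$ is at most the Hamming distance between $\pi$ and $\pi'$ on $X_1,\dots,X_n$. So $N(s)\le N_H^{(n)}(s^2,\Pi)$, and Dudley's bound yields
\[
\E Z\le\frac4{\eta\sqrt n}\Big(1+2\sqrt{2\log2}+4\sqrt2\,\kap\Big)\le\frac{14+16\sqrt2\,\kap}{\eta\sqrt n}.
\]
Changing one observation changes $Z$ by at most $1/(n\eta)$, so the bounded differences inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:uniform}, it suffices to show that $\R(\hpi)\le6Z/\beta$ for every $\delta$. Taking $t=M$ in the definition of $Z$ shows that $|S_\pi-1|\le Z$ for all $\pi$. If some $S_\pi$ is zero, then $Z\ge1$, and the claim holds because $\R(\hpi)\le M\le1/\beta$. Otherwise, for every $\pi$,
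\[
\hat F_\pi-F_\pi=(H_\pi-F_\pi)+(1-S_\pi)\hat F_\pi,
\qquad\text{so}\qquad\|\hat F_\pi-F_\pi\|_\infty\le2Z .
\]
Subtracting $m$ from all rewards lowers $\Q$ and $\hQ$ by $m$ and leaves $Z$ unchanged, so we may take $m=0$. Lemmas~\ref{lem:dual} and~\ref{lem:stable}, with $r=2Z/\beta$, now give for every $\pi\in\Pi$
\[
\Q(\pi)\le\hQ(\pi)+r\le\hQ(\hpi)+r\le\Q(\hpi)+3r .\qedhere
\]
\end{proof}

\subsection{Proof of the extension in Section~\ref{sec:f}}\label{app:f}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
Only Lemma~\ref{lem:stable} needs a new proof. We use the classical integral criterion for second-order stochastic dominance \cite{hadar}. Let $U\sim F$ and $U'\sim G$. Put $I_F(x)=\int_{-\infty}^xF(t)\,dt=\E(x-U)_+$, and define $I_G$ likewise. For $x\ge0$ we have $|I_F(x)-I_G(x)|\le rh(x)$, so \eqref{eq:h} gives
\[
I_G(x)\le I_F(x)+rF(x)\le I_F(x+r),\qquad
I_F(x)\le I_G(x)+rG(x+r)\le I_G(x+2r).
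\]
The outer inequalities also hold for $x<0$, where their left sides vanish.

Let $\psi:\mathbf R\to\mathbf R$ be convex and nonincreasing. On a compact interval, $\psi$ is the uniform limit of its piecewise linear interpolants. Each of these is a constant plus a nonnegative combination of functions $y\mapsto(x-y)_+$. Hence
\[
\E\psi(U')\le\E\psi(U-r),\qquad\E\psi(U)\le\E\psi(U'-2r).
\]
Take $\psi(y)=f^*((\mu-y)/\lambda)$, and let $J_F(\lambda,\mu)$ be the objective in the definition of $\rho_f(F)$. The two inequalities become
\[
J_G(\lambda,\mu)\ge J_F(\lambda,\mu+r)-r,\qquad J_F(\lambda,\mu)\ge J_G(\lambda,\mu+2r)-2r .
\]
Taking suprema gives $-r\le\rho_f(G)-\rho_f(F)\le2r$.
\end{proof}

\end{document}
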